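# The optimal number of matrix entries for the pseudoinverse solution when row and column norms are known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the row and column norms of an $m\times n$ matrix $A$ of rank $r$, the randomized extended Kaczmarz and Gauss-Seidel algorithms approximate $A^\dagger b$ by reading about $(m+n)\kappa^2$ entries, where $\kappa=\|A\|_F\|A^\dagger\|_2$. We show that this product can be replaced by a sum. For every linear system, $A^\dagger b$ can be computed exactly, with probability at least $1-\delta$, from $r(m+n-r)+\lceil4\kappa^2\ln(r/\delta)\rceil$ entries. Both terms are necessary, and neither the logarithm nor the constant $4$ can be improved in general. The phenomenon does not depend on exact low rank. Every matrix can be approximated to spectral error $\sqrt\lambda$ from $\widetilde O((m+n)d(\lambda)+\|A\|_F^2/\lambda)$ entries, where $d(\lambda)$ is the effective rank. This is optimal up to logarithmic factors. No incoherence or definiteness is assumed.

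**Key words.** randomized extended Kaczmarz algorithm, Moore-Penrose pseudoinverse solution, cross approximation, sublinear algorithms, lower bounds

**AMS subject classifications.** 65F20, 65F55, 68W20

## 1. Introduction

Consider a linear system
$$Ax=b,\qquad 0\ne A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,$$
which may be inconsistent and rank-deficient. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $A$, and put
$$F=\|A\|_F^2,\qquad \kappa^2=F/\sigma_r^2,\qquad \rho=1-\kappa^{-2}.$$
The randomized Kaczmarz [24] and Gauss-Seidel [18] algorithms sample rows and columns according to their squared norms. Their extensions REK [26] and REGS [21] converge to $A^\dagger b$ for every system. Du [12] analyzed both extensions as a column stage feeding a row stage. With the standard initial guesses, his recurrences give
$$\mathbb E\|x^k-A^\dagger b\|_2^2\le\rho^k\|A^\dagger b\|_2^2+k\rho^k\|AA^\dagger b\|_2^2/F,$$
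with equality if $\sigma_1=\sigma_r$. (The preprint has $(1-\rho^k)/(1-\rho)$ in place of $k$, a slip in unrolling the recurrence.) Each iteration reads one row and one column. The cost is therefore $(m+n)\kappa^2$ entries, up to a logarithm.

That this bound is attained shows that the analysis is sharp. It leaves open whether the algorithms make the best use of their information. We ask how many entries of $A$ any algorithm must read once the row and column norms are known. As in REK and REGS, the norms are part of the input. They are free for sign matrices, for example, and otherwise cost one pass when $A$ is stored.

To our knowledge, the following are the best previous answers. Accelerated methods such as [20] reduce the number of iterations but still read a whole row in each. Following Frieze, Kannan, and Vempala [14], one can sample $O(\kappa^2\log r)$ rows and columns and choose $r$ pivots in their intersection, which costs $O((m+n)r+\kappa^4\log^2r)$ entries. Quantum-inspired solvers return a compressed solution, again with bounds of order $\kappa^4$ or larger [5]. Adaptive matrix completion avoids $\kappa$, but its bounds depend on coherence or sparsity parameters of the singular subspaces [17, 23]. Other completion results assume that leverage scores are known [6]. Relative-error low-rank approximation from nearly linearly many entries is known for positive semidefinite matrices [2, 22]. Table 1 compares the bounds that apply to all systems.

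**Table 1.** *Entries read to compute $A^\dagger b$, given the norms.*

| method | entries | result |
|---|---|---|
| REK, REGS | $\widetilde O((m+n)\kappa^2)$ | approximate |
| pivoting in a sampled submatrix | $O((m+n)r+\kappa^4\log^2r)$ | exact |
| Algorithm 1 | $r(m+n-r)+\lceil4\kappa^2\ln(r/\delta)\rceil$ | exact |
| any algorithm | $\Omega(\min\{mn,(m+n)r+\kappa^2\})$ | exact |

*Main contributions.* We use the norms to check a guess for a row or column, as well as to sample it. If the guess has the right norm, a large error must also show up where the guess itself has mass. This leads to three results.

1. An iteration that tests a single entry per step finds $A^\dagger b$ exactly, with failure probability at most $r((3+\rho)/4)^k$ after $k$ steps (Theorem 2.2).
2. Up to logarithms, the same count suffices to approximate an arbitrary matrix, with an effective rank in place of $r$ and a tolerance in place of $\sigma_r^2$ (Theorem 3.2). In particular, $\widetilde O((m+n)p/\varepsilon^2)$ entries give a rank-$p$ approximation with error at most $1+\varepsilon$ times the optimum plus $\varepsilon\|A\|_F/\sqrt{m+n}$ (Corollary 3.5). Norm sampling [14] with $p/\varepsilon^2$ columns has the additive term $\varepsilon\|A\|_F$.
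3. Both theorems are matched by lower bounds for all adaptive randomized algorithms (Theorems 4.1 and 4.2).

For example, let $m=n$, $r=2$, and $\kappa^2\asymp n$. The first two bounds in Table 1 are then of order $n^2$, whereas $O(n)$ entries suffice.

*Organization of the paper.* Section 2 treats exact computation and section 3 treats approximation. Section 4 contains the lower bounds, and section 5 lists what remains open.

*Notation and preliminaries.* We write $a_{ij}$, $a_j$, and $\tilde a_i^T$ for the entries, columns, and rows of $A$, and similarly for other matrices. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\widetilde O$ hides logarithmic factors. Arithmetic is exact, and an entry read several times is counted once. For $\lambda>0$, the effective rank is
$$d(\lambda)=\sum_i\min\{1,\sigma_i^2/\lambda\}.$$
It is nonincreasing in $\lambda$ and at most $\min\{r,F/\lambda\}$. It satisfies $d(\lambda/c)\le c\,d(\lambda)$ for $c\ge1$, and $d(\lambda)\ge1$ for $\lambda\le F$. We need two standard facts.

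**Lemma 1.1.** *Let $Y$ be a finite sum of independent positive semidefinite matrices of order $N$, each of norm at most $R$, and let $\gamma>0$. With probability at least $1-2Ne^{-\gamma/(12R)}$,*
$$\tfrac12\mathbb EY-\tfrac\gamma2I\preceq Y\preceq\tfrac32\mathbb EY+\tfrac\gamma2I.$$

*Proof.* Add deterministic summands of norm at most $R$ with total $\gamma I$, and conjugate by $(\mathbb EY+\gamma I)^{-1/2}$. The new sum has mean $I$ and summands of norm at most $R/\gamma$. By the matrix Chernoff inequality [25, Theorem 1.1], it has an eigenvalue below $1/2$ with probability at most $Ne^{-\gamma/(8R)}$, and one above $3/2$ with probability at most $Ne^{-\gamma/(12R)}$. ∎

**Lemma 1.2.** *Let $U\in\mathbb R^{m\times q}$ have orthonormal columns. After $O(mq)$ preprocessing, for any $v=Uy\neq0$ with $y$ given, an index $i$ can be drawn with probability $v_i^2/\|v\|^2$ in $O(q^2)$ expected operations.*

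*Proof.* Propose $i$ with probability $\|\tilde u_i\|^2/q$ and accept it with probability $(\tilde u_i^Ty)^2/(\|\tilde u_i\|^2\|y\|^2)$. A trial costs $O(q)$ operations and succeeds with probability $1/q$. ∎

## 2. A one-entry iteration and its convergence

Algorithm 1 builds a cross approximation [3, 15]. It selects columns as randomized Gauss-Seidel does, and it needs only the column norms. The scheme of testing a column on a few entries, and reading it only if it is new, is that of Krishnamurthy and Singh [17]. A related scheme appears in rank testing [19]. Those tests use uniformly random entries. Ours draws its entry from the predicted column.

> **Algorithm 1.** One-entry cross iteration
>
> Initialize $\mathcal I=\mathcal J=\emptyset$. Throughout, $C=A(:,\mathcal J)$, $R=A(\mathcal I,:)$, and $W=A(\mathcal I,\mathcal J)$.
>
> **for** $k=1,2,\dots$ **do**
>
> 1. Pick $j$ with probability $\|a_j\|^2/F$. Let $v=CW^{-1}A(\mathcal I,j)$, with $v=0$ if $\mathcal J=\emptyset$.
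> 2. If $\|v\|\ne\|a_j\|$, flag $j$. Otherwise pick $i$ with probability $v_i^2/\|v\|^2$, read $a_{ij}$, and flag $j$ if $a_{ij}\ne v_i$.
> 3. If $j$ is flagged, read column $j$, choose $i'$ maximizing $|a_{i'j}-v_{i'}|$, and read row $i'$. Add $i'$ to $\mathcal I$ and $j$ to $\mathcal J$.
>
> Output $x^k=R^\dagger WC^\dagger b$ after any step $k$.

**Lemma 2.1.** *Let $\|a\|=\|v\|>0$, and draw $i$ with probability $v_i^2/\|v\|^2$. Then*
$$\mathbb P(a_i\ne v_i)\ge\frac{\|a-v\|^2}{4\|a\|^2}.$$

*Proof.* Let $T=\{i:a_i\ne v_i\}$. The vectors have equal norms and agree outside $T$, so $\|a_T\|=\|v_T\|$. Hence $\|a-v\|\le2\|v_T\|$. The probability in question is $\|v_T\|^2/\|a\|^2$. ∎

**Theorem 2.2.** *For every $A\ne0$ and $b$, the first $k$ steps of Algorithm 1 read at most $r(m+n-r)+k$ entries, and*
$$\mathbb P(x^k\ne A^\dagger b)\le r\Big(1-\frac1{4\kappa^2}\Big)^k.$$
*Thus $k=\lceil4\kappa^2\ln(r/\delta)\rceil$ gives failure probability at most $\delta$. The expected number of operations is $O((m+n+k)r^2)$.*

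*Proof.* A flagged column satisfies $a_j\ne v$. The Schur complement of $W$ in the enlarged pivot matrix is $a_{i'j}-v_{i'}\neq0$. Hence $W$ stays nonsingular, and its order $q_k$ after step $k$ is at most $r$. The pivot rows and columns contain at most $r(m+n-r)$ entries, and each step reads at most one other entry.

Condition on the first $k-1$ steps and write $q=q_{k-1}$. Given $j$, the probability of a flag is at least
$$\frac{\|(I-CC^\dagger)a_j\|^2}{4\|a_j\|^2}.$$
Indeed, if $\|v\|\ne\|a_j\|$, the probability is one. Otherwise Lemma 2.1 applies, and $v\in\operatorname{range}(C)$. Averaging over $j$ and using the Eckart–Young theorem gives
$$\mathbb P(q_k=q+1)\ge\frac{\|(I-CC^\dagger)A\|_F^2}{4F}\ge\frac{\sigma_{q+1}^2+\dots+\sigma_r^2}{4F}\ge\frac{r-q}{4\kappa^2}.$$
Consequently,
$$\mathbb P(q_k<r)\le\mathbb E[r-q_k]\le r\Big(1-\frac1{4\kappa^2}\Big)^k.$$
If $q_k=r$, then $A=CW^{-1}R$, where $C$ has full column rank and $R$ has full row rank. It follows that $A^\dagger=R^\dagger WC^\dagger$.

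For the operation count, maintain $W^{-1}$ and a thin QR factorization of $C$. All updates and the final solve cost $O((m+n)r^2)$. In each step, the coordinates of $v$ in the orthonormal basis cost $O(r^2)$. They give $\|v\|$, and Lemma 1.2 gives the index $i$. ∎

**Remark 2.3.** Neither $r$ nor $\kappa$ enters the iteration. One can stop when $q_k=r$ if the rank is known. If only a bound $K\ge\kappa^2$ is known, then $\lceil4K\ln(K/\delta)\rceil$ steps suffice, because $r\le\kappa^2$.

## 3. The extension to numerically low rank

If $A$ is only close to a matrix of low rank, the equality tests in Algorithm 1 may flag every column. We need a test whose acceptance probability is proportional to $\|a-v\|^2$, from above as well as from below.

Let $a\in\mathbb R^m$ have known norm, and let $v\neq0$ be known. A *probe* draws $i$ with probability $v_i^2/\|v\|^2$, reads $a_i$, and returns
$$X=\|a\|^2-\|v\|^2-2\|v\|^2\,\frac{a_i-v_i}{v_i}.$$
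This is the familiar importance-sampling estimator of an inner product [7, 13], applied to $v$ and $a-v$. Direct computation gives
$$\mathbb EX=\|a-v\|^2,\qquad\operatorname{Var}X\le4\|v\|^2\|a-v\|^2.\tag{3.1}$$
Algorithm 2 compares averages of probes with a random threshold, in the manner of precision sampling [1].

> **Algorithm 2.** $\mathrm{Test}(a,v,\mu)$
>
> 1. Pick $T$ uniformly in $(0,\mu]$ and set $N=\lceil64\|v\|^2/T\rceil$.
> 2. If $v=0$, set $X_1=X_2=\|a\|^2$. If $N\ge m$, read $a$ and set $X_1=X_2=\|a-v\|^2$. Otherwise let $X_1,X_2$ be independent averages of $N$ probes each.
> 3. Accept if $\min\{X_1,X_2\}\ge T/2$.

**Lemma 3.1.** *If $s=\|a-v\|^2\le\mu$, then*
$$\frac s{2\mu}\le\mathbb P(\text{accept})\le\frac{5s}\mu.$$
*The expected number of entries read, even counting repetitions, is at most $4+128\|v\|^2(\ln m)/\mu$.*

*Proof.* Given $T$, the variables $X_1,X_2$ are independent, with mean $s$ and variance at most $sT/16$, by (3.1). We apply Chebyshev's inequality twice.

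If $T\le s$, each is below $T/2$ with probability at most $(sT/16)/(s/2)^2\le1/4$. The test then accepts with probability at least $1/2$, which proves the lower bound.

If $T\ge4s$, each is at least $T/2$ with probability at most $(sT/16)/(T/4)^2=s/T$. Thus the test never accepts when $s=0$, and otherwise
$$\mathbb P(\text{accept})\le\frac1\mu\Big(4s+\int_{4s}^\infty\frac{s^2}{T^2}\,dT\Big)\le\frac{5s}\mu.$$

Put $w=64\|v\|^2/\mu$ and $u=T/\mu$. At most $2+2\min\{m,w/u\}$ entries are read. Splitting the integral at $u=1/m$ gives $\int_0^1\min\{m,w/u\}\,du\le1+w\ln m$. ∎

Like REK and REGS, Algorithm 3 has a column stage that feeds a row stage. The first stage is residual sampling [10], carried out without reading the residual. The second is leverage-score regression [11], with additional rows chosen by their residuals. Refining a sample in rounds is also standard for ridge leverage scores [8]. We make no attempt to optimize the constants
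$$\eta=\frac1{1440},\qquad L=\Big\lceil\frac{12}\eta\ln\big(6(m+n)^4\big)\Big\rceil.$$

> **Algorithm 3.** Extended cross iteration with tolerance $\lambda$
>
> Initialize $\widehat A=0$ and $\mu=F$.
>
> **while** $\mu>\lambda$ **do**
>
> 1. *Columns.* For each $j$, run $\mathrm{Test}(a_j,\widehat Ae_j,\mu)$ independently $L$ times. Read the accepted columns. Let the columns of $Q$ be an orthonormal basis for their span together with $\operatorname{range}(\widehat A)$.
> 2. *Rows.* For each $i$, make $L$ independent trials. A trial tosses a fair coin. On heads it accepts with probability $\|\tilde q_i\|^2$, and on tails it runs $\mathrm{Test}(\tilde a_i,\widehat A^Te_i,\mu)$. For each acceptance, read row $i$ and append $e_i^T/\sqrt{L\pi_i}$ to an initially empty matrix $\Omega$, where
> $$\pi_i=\|\tilde q_i\|^2+\|\tilde a_i-\widehat A^Te_i\|^2/\mu.$$
> 3. *Update.* Set $B=Q(\Omega Q)^\dagger\Omega A$, with $B=0$ if $Q$ or $\Omega$ is empty. Obtain the new $\widehat A$ by discarding the singular values of $B$ that are at most $2\sqrt{\mu/18}$. Replace $\mu$ by $\mu/2$.

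We assume $F/\lambda\le mn$, since otherwise reading all of $A$ meets the entry bound below.

**Theorem 3.2.** *Let $A\neq0$ be any matrix, and let $F/(mn)\le\lambda\le F$. With probability at least $1-(m+n)^{-2}$, Algorithm 3 returns $\widehat A$ with*
$$\|A-\widehat A\|^2\le\lambda,\qquad\operatorname{rank}\widehat A\le18\,d(\lambda).$$
*The expected number of entries read is*
$$O\Big((m+n)\,d(\lambda)\log^3(m+n)+\frac F\lambda\log^2(m+n)\Big).$$

*Proof.* We show that each round preserves, with high probability, the invariant
$$\|A-\widehat A\|^2\le\mu,\qquad\operatorname{rank}\widehat A\le9\,d(\mu).\tag{3.2}$$
It holds initially. Assume it at the start of a round and put $S=A-\widehat A$. Every row and column of $S$ has squared norm at most $\mu$, so Lemma 3.1 applies to all tests in the round.

*Column stage.* Let $Y$ be the sum of $\mu s_js_j^T/(L\|s_j\|^2)$ over all acceptances. The contributions of the tests are independent and have norm at most $\mu/L$. Lemma 3.1 gives $\mathbb EY\succeq\frac12SS^T$. By Lemma 1.1 with $\gamma=\eta\mu$,
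$$SS^T\preceq4Y+2\eta\mu I.$$
The ranges of $Y$ and $\widehat A$ lie in that of $Q$. Therefore
$$E:=(I-QQ^T)A=(I-QQ^T)S\quad\text{satisfies}\quad\|E\|^2\le2\eta\mu.\tag{3.3}$$

*Row stage.* Condition on the column stage. A trial for row $i$ accepts with probability between $\pi_i/4$ and $5\pi_i/2$. Since $\tilde e_i=\tilde s_i-S^TQ\tilde q_i$, the rows of $Q$ and $E$ satisfy
$$\|\tilde q_i\|^2\le\pi_i,\qquad\|\tilde e_i\|^2\le2\|\tilde s_i\|^2+2\mu\|\tilde q_i\|^2=2\mu\pi_i.$$
In particular, both rows vanish when $\pi_i=0$.

The matrix $(\Omega Q)^T\Omega Q$ is a sum of independent terms of norm at most $1/L$, and its mean is at least $I/4$. Lemma 1.1 with $\gamma=\eta$ gives
$$(\Omega Q)^T\Omega Q\succeq\big(\tfrac18-\tfrac\eta2\big)I\succeq\tfrac19I.\tag{3.4}$$
The matrix $(\Omega E)^T\Omega E$ is a sum of independent terms of norm at most $2\mu/L$, and its mean is at most $\frac52E^TE\preceq5\eta\mu I$. Lemma 1.1 with $\gamma=2\eta\mu$ gives
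$$\|\Omega E\|^2\le\tfrac{17}2\eta\mu.\tag{3.5}$$

*Update.* By (3.4), $\Omega Q$ has full column rank, so $A-B=E-Q(\Omega Q)^\dagger\Omega E$. The two terms have orthogonal ranges. Combining (3.3)–(3.5), we obtain
$$\|A-B\|^2\le2\eta\mu+9\cdot\tfrac{17}2\eta\mu\le80\eta\mu=\mu/18.$$
If $Q$ is empty, this follows from (3.3) alone. Put $\zeta=\sqrt{\mu/18}$. After truncation the error is at most $3\zeta=\sqrt{\mu/2}$. If the $i$th singular value of $B$ is retained, then $\sigma_i>\zeta$ by Weyl's inequality. The new rank is therefore at most $d(\mu/18)\le9d(\mu/2)$. This is (3.2) for $\mu/2$.

Each of the three applications of Lemma 1.1 fails with probability at most $2(m+n)e^{-\eta L/12}$. There are at most $\lceil\log_2mn\rceil\le m+n$ rounds, so the total failure probability is at most $(m+n)^{-2}$. On exit we have $\lambda/2<\mu\le\lambda$, and the first assertion follows.

*Entries read.* Consider a round that starts with (3.2), and write $d=d(\mu)$ and $q=\operatorname{rank}\widehat A$. All singular values of $S$ are at most $\sqrt\mu$, and $\sigma_{q+i}(S)\le\sigma_i(A)$. Hence
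$$\|S\|_F^2\le q\mu+\sum_i\min\{\mu,\sigma_i^2\}\le10\mu d\le10F,\qquad\|\widehat A\|_F^2\le22F.$$
The expected number of column acceptances is at most $5L\|S\|_F^2/\mu\le50Ld$. Thus $Q$ has $O(Ld)$ columns in expectation. The expected number of row acceptances is at most $\frac52L\,\mathbb E\sum_i\pi_i=O(L^2d)$. By Lemma 3.1, the tests themselves read
$$O\big(L(m+n)+LF\ln(m+n)/\mu\big)$$
entries in expectation.

Now sum over the $O(\log(m+n))$ rounds, using $1\le d(\mu)\le d(\lambda)$ and $\sum1/\mu\le2/\lambda$. Entries read after a failure add at most $mn/(m+n)^2\le1$ to the expectation. ∎

**Remark 3.3.** Store $\widehat A$ as a thin SVD and draw the probes by Lemma 1.2. The expected number of operations before any failure is then $\widetilde O((m+n+F/\lambda)\,d(\lambda)^2)$.

Algorithm 3 also recovers exact solutions. By induction, $\operatorname{range}(Q)\subseteq\operatorname{range}(A)$. In a successful round with $\mu\le\sigma_r^2$, (3.3) forces these spaces to coincide. Then $B=A$, and no nonzero singular value is discarded.

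For numerically rank-deficient systems, one usually wants a regularized solution or a low-rank approximation. Theorem 3.2 provides both.

**Corollary 3.4.** *Let $0<\nu\le F$, $0<\varepsilon<1$, and $x=(A^TA+\nu I)^{-1}A^Tb$. From $\widetilde O\big(\varepsilon^{-2}((m+n)d(\nu)+F/\nu)\big)$ entries in expectation, one can compute $\widehat x$ such that, with probability at least $1-(m+n)^{-2}$,*
$$\|\widehat x-x\|^2\le\varepsilon^2\big(\|x\|^2+\|b-Ax\|^2/\nu\big).$$

*Proof.* Take $\lambda=\varepsilon^2\nu$. The vector $z=((b-Ax)/\sqrt\nu,\;x)$ solves $Mz=(b,0)$, where
$$M=\begin{pmatrix}\sqrt\nu I&A\\-A^T&\sqrt\nu I\end{pmatrix}.$$
Define $\widehat M$, $\widehat z$, and $\widehat x$ in the same way from $\widehat A$. Since $\widehat M-\sqrt\nu I$ is skew-symmetric, $\|\widehat M^{-1}\|\le1/\sqrt\nu$. Hence $\|\widehat z-z\|=\|\widehat M^{-1}(M-\widehat M)z\|\le\varepsilon\|z\|$. ∎

**Corollary 3.5.** *Let $p\ge1$, $0<\varepsilon<1$, and let $A_p$ be a best rank-$p$ approximation of $A$. From $\widetilde O((m+n)p/\varepsilon^2)$ entries, one can compute $G$ of rank at most $p$ such that, with probability at least $2/3$,*
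$$\|A-G\|_F\le(1+\varepsilon)\|A-A_p\|_F+\frac{\varepsilon\|A\|_F}{\sqrt{m+n}}.$$

*Proof.* Let $\tau=\|A-A_p\|_F^2$, and put
$$\lambda_0=\frac{\varepsilon^2F}{8p(m+n)},\qquad\lambda_*=\max\Big\{\lambda_0,\frac{\varepsilon^2\tau}{8p}\Big\}.$$
If $F/\lambda_0>mn$, read all of $A$. Otherwise run Algorithm 3 with tolerance $\lambda_0$. We have $d(\lambda_*)\le p+\tau/\lambda_*\le9p/\varepsilon^2$ and $F/\lambda_*\le8p(m+n)/\varepsilon^2$. So the expected cost of reaching $\mu\le\lambda_*$ has a bound $\widetilde O((m+n)p/\varepsilon^2)$ that does not involve $\tau$.

Interrupt the algorithm at twelve times this bound and keep the last completed $\widehat A$. By Markov's inequality and (3.2), $\|A-\widehat A\|^2\le\lambda_*$ with probability at least $1-\frac1{12}-\frac14$.

Let $G$ be a best rank-$p$ approximation of $\widehat A$. Expand $\|\widehat A-G\|_F^2\le\|\widehat A-A_p\|_F^2$ and use $\operatorname{rank}(G-A_p)\le2p$. This gives
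$$\|A-G\|_F^2-\tau\le2\langle\widehat A-A,\,G-A_p\rangle\le\sqrt{8p\lambda_*}\,\big(\|A-G\|_F+\sqrt\tau\big).$$
Thus $\|A-G\|_F\le\sqrt\tau+\sqrt{8p\lambda_*}$, as required. ∎

## 4. Lower bounds

In this section an algorithm may be adaptive and randomized, with unlimited time and memory. It receives $b$ and all magnitudes $|a_{ij}|$ for free, and hence all norms. Hiding the input in the signs is a device also used in [4].

**Theorem 4.1.** *Let $2\le r\le\min\{m,n\}$ and $K\ge8r$. Consider the following tasks for $m\times n$ matrices of rank at most $r$:*

*(a) compute $A^\dagger b$ whenever $\kappa^2\le K$;*

*(b) given $\lambda$ with $F/\lambda\le K$, compute $\widehat A$ with $\|A-\widehat A\|^2\le\lambda$.*

*An algorithm that solves either task with probability at least $2/3$ reads $\Omega(\min\{mn,(m+n)r+K\})$ entries in expectation on some input.*

Since $d(\lambda)\le r$, part (b) shows that Theorem 3.2 is optimal up to its logarithms.

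*Proof.* All our matrices consist of a block of signs padded with zeros. Suppose that flipping one sign of an admissible matrix $A_0$ gives an admissible matrix $A'$, and that no output is correct for both. The two runs agree until that entry is read. So on input $A_0$, it is read with probability at least $1/3$.

For task (a), choose $x_0\in\operatorname{range}(A_0^T)$ that is nonzero on every column of the block, and put $b=A_0x_0$. Then $A_0^\dagger b=x_0$. After flipping entry $(i,j)$,
$$A'^T(A'x_0-b)=\pm2(x_0)_jA'^Te_i\ne0.$$
Thus every flip changes the solution.

*The term $K$.* Take an all-ones block of size $m_0\times n_0$, where $2\le m_0\le m$, $2\le n_0\le n$, and $m_0n_0\le K/2$ is as large as possible. Then $m_0n_0\ge\min\{mn,K/3\}$. After one flip the rank is two, and
$$\sigma_1\sigma_2=2\sqrt{(m_0-1)(n_0-1)},\qquad\sigma_1^2\le F=m_0n_0.$$
Hence $\sigma_2\ge1$ and $\kappa^2\le K$, so every flip is admissible for (a). For (b), take $\lambda=1/2$ and note that $\|A'-A_0\|=2>2\sqrt\lambda$. Both tasks therefore require $m_0n_0/3$ entries.

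*The term $(m+n)r$ in (a).* Assume $m\ge n$; otherwise transpose the block. We may also assume $m\ge32$, since the previous paragraph covers bounded $mn$. Choose a power of two $r'\in(r/2,r]$, and stack Hadamard matrices of order $r'$ into an $m'\times r'$ block with $m/2<m'\le m$. Its singular values all equal $\sqrt{m'}$. After one flip they are at least $\sqrt{m'}-2\ge\sqrt{m'}/2$, so $\kappa^2\le4r'\le K$. At least $m'r'/3\ge(m+n)r/24$ entries are required.

*The term $(m+n)r$ in (b).* Again assume $m\ge n$. Take a uniformly random $m\times r$ block of signs and $\lambda=m/8$, so that $F/\lambda=8r\le K$. On success, the squared Frobenius error on the block is at most $r\lambda$. Rounding $\widehat A$ then gets at most $mr/8$ signs wrong. So the expected number of wrong signs is at most $(\frac23\cdot\frac18+\frac13)mr=\frac5{12}mr$. Each unread sign is wrong with probability $1/2$. Hence at least $mr/6$ entries are read in expectation. ∎

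The next theorem identifies the logarithm and the constant in Theorem 2.2.

**Theorem 4.2.** *Fix $r\ge2$ and $t>0$. Let $K\to\infty$ and $m=n=\lceil K^{3/4}\rceil$. For every algorithm that reads at most $4tK$ entries, there is a consistent system with a sign matrix of rank at most $r$ and $\kappa^2\le K$ on which it returns $A^\dagger b$ with probability at most*
$$\big(1-\tfrac12e^{-t}\big)^{r-1}+o(1).$$

*Proof.* Fix $\varepsilon>0$ and put $\alpha=(1+\varepsilon)/(2\sqrt K)$. For $h=1,\dots,r-1$, form sets $I_h,J_h\subseteq\{1,\dots,n\}$ by including each index independently with probability $\alpha$. Declare each rectangle $I_h\times J_h$ *active* independently with probability $1/2$. Let $a_{ij}=-1$ on active rectangles and $a_{ij}=1$ elsewhere, and let $b=\mathbf 1$.

We have $\alpha n\to\infty$ and $\alpha^2n\to0$. So with probability $1-o(1)$, the $I_h$ are disjoint, the $J_h$ are disjoint, and all have size $(1+o(1))\alpha n$. On this event,
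$$A=\mathbf 1\mathbf 1^T-2\sum_{h\text{ active}}\mathbf 1_{I_h}\mathbf 1_{J_h}^T.$$
After normalization, the vectors $\mathbf 1,\mathbf 1_{I_h}$ have Gram matrix $I+o(1)$, and so do $\mathbf 1,\mathbf 1_{J_h}$. The smallest nonzero singular value is therefore at least $(2-o(1))\alpha n$. Since $F=n^2$, we get $\kappa^2\le K$ for large $K$.

The equations say that $x$ has sum one, and sum zero on each active $J_h$. The minimum-norm solution vanishes on the active $J_h$ and is a positive constant elsewhere. Given the sets, it therefore determines which rectangles are active.

Help the algorithm by revealing a rectangle, and whether it is active, as soon as a read falls in it. Given the history, the unrevealed rectangles are independent, and each is conditioned only on avoiding the positions already read. This is a decreasing event. By Harris's inequality [16], increasing and decreasing events are negatively correlated under a product measure. So the next read falls in each unrevealed rectangle with probability at most $\alpha^2$.

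Let $u_l$ be the number of unrevealed rectangles after $l$ reads. For $0\le z\le1$, we have shown that
$$\mathbb E[z^{u_{l+1}}\mid\text{history}]\le\big(\alpha^2+(1-\alpha^2)z\big)^{u_l}.$$
Given the history and all the sets, the activity bits of the unrevealed rectangles are still uniform. With $k=\lfloor4tK\rfloor$, the average success probability is therefore at most
$$\mathbb E\,2^{-u_k}+o(1)\le\big(1-\tfrac12(1-\alpha^2)^k\big)^{r-1}+o(1).$$
Finally, $(1-\alpha^2)^k\to e^{-t(1+\varepsilon)^2}$, and $\varepsilon$ is arbitrary. ∎

**Remark 4.3.** In this regime, a fixed failure probability $\delta\le1/2$ requires $(r-1)e^{-t}\le4\delta$. Every algorithm thus needs $4K(\ln(r/\delta)-\ln8-o(1))$ entries, while Algorithm 1 reads $4K(\ln(r/\delta)+o(1))$.

**Remark 4.4.** It is essential to use the norms as more than sampling weights. In the all-ones matrix of order $n$, replace one entry by $\sqrt n$. Every squared row and column norm changes by a factor less than two. The new matrix has rank two, with $\sigma_1\sigma_2=(\sqrt n-1)(n-1)$ and $\sigma_1\le n+\sqrt n$, so $\kappa^2=\Theta(n)$. If the squared norms are known only within a factor of two, the first argument in the proof of Theorem 4.1 shows that $\Omega(n^2)=\Omega(\kappa^4)$ entries are needed. With the actual norms, $O(n)$ suffice.

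**Remark 4.5.** Chakrabarti et al. [4] prove a lower bound of order $\kappa^4/\log\kappa$ for sampling from the solution in the quantum-inspired access model of [9]. Their matrices are invertible and of order $\Theta(\kappa^2)$. For them $(m+n)r\asymp\kappa^4$, so their result is consistent with Theorem 2.2.

## 5. Conclusion

With the information available to REK and REGS, the worst-case number of entries needed to compute $A^\dagger b$ is $\min\{mn,(m+n)r+\kappa^2\}$, up to a factor $\log r$ in the last term. That factor cannot be removed in general. The same law governs spectral approximation of arbitrary matrices, up to logarithms, with $d(\lambda)$ and $F/\lambda$ in place of $r$ and $\kappa^2$.

Our optimality statements concern entries read. We do not know whether the operation counts can be reduced to the same order. It is also open whether these entry counts can be achieved with the $O(m+n)$ storage of REK.
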